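Claude

*Autonomous unpublished manuscript*

UDC 519.853

# ON THE ACCUMULATION OF ERRORS IN SMOOTH METHODS OF MULTIPLIERS

$\boxed{\mathbf{1.}}$ We study the convex programming problem

$$f_*=\min_{x\in X}f(x),\qquad X=\{x\in Q:\ g(x)\le 0\}\ne\emptyset. \tag{1}$$

Here $Q$ is a convex compact set in the Euclidean space $E_n$, and $f$ and the components $g^1,\dots,g^m$ of $g$ are convex and continuous on $Q$. Neither Slater's condition nor the existence of Lagrange multipliers is assumed. For $p\ge0$ we put

$$L(x,p)=f(x)+p^\top g(x),\qquad h(p)=f_*-\min_{x\in Q}L(x,p).$$

The dual gap $h$ is convex, and $\inf h=0$ by the minimax theorem.

Golikov and Evtušenko [1] introduced a class of methods based on the function $H(x,p)=f(x)+\sum_i\varphi(g^i(x),p^i)$. At step $s$ one finds an approximate minimizer $x_s$ of $H(\cdot,p_s)$ and sets

$$p^i_{s+1}=\varphi_g(g^i_s,p^i_s),\qquad g_s=g(x_s). \tag{2}$$

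Their condition $\mathbf A_2$ requires, for scalars $g$ and $p\ge0$, that $\varphi_g\ge0$, and that $\varphi_g(g,p)=p$ exactly when $g\le0$ and $pg=0$. The convergence theorems of [1] are local. That paper ends by asserting, without proof, that the auxiliary problems need only be solved so that $\|H_x(x_s,p_s)\|\to0$. No rate is prescribed, so the errors need not be summable.

This raises the following question. *How far can such errors drive the process (2) from optimality, and how does the answer depend on $\varphi$ and on the number of constraints?*

We measure the error of a step by

$$\delta_s=L(x_s,p_{s+1})-\min_{x\in Q}L(x,p_{s+1}).$$

It vanishes when the minimization is exact. For differentiable data $H_x(x_s,p_s)=L_x(x_s,p_{s+1})$, and therefore

$$\delta_s\le\|H_x(x_s,p_s)\|\operatorname{diam}Q. \tag{3}$$

Suppose that $p_0>0$ and $\delta_s\le\delta$ for all $s$. We obtain three results.

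- For the two functions $\varphi^4,\varphi^5$ proposed in [1] for inequality constraints, and for the exponential method of multipliers, the gap grows by at most $(4m+2)4^m\omega(\delta)$, however long the run. The modulus $\omega$ depends only on $\varphi$ and $m$, and $\omega(+0)=0$. For $\varphi^5$ this estimate requires $\delta$ and $h(p_0)$ to be small. In all three cases $\delta_s\to0$ implies $h(p_s)\to0$ from any $p_0>0$.
- Exponential dependence on $m$ is forced by smoothness. For every $\varphi\in C^3$ satisfying $\mathbf A_2$ with $\varphi_{gg}(0,p)>0$ for $p>0$, for large $m$ and small $\delta$, the gap can grow from zero to $c\,2^m m^{-2}\delta$ on a linear program. For the usual quadratic function, whose second derivative is discontinuous, it grows by at most $2m\delta$.
- For $\varphi^4$ with the penalty term $z^4$ suggested in [1], and for fixed $m\ge2$, the worst growth has exact order $\delta^{3/4}$ as $\delta\to0$.

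The classical theorems on convergence of the whole sequence under inexact minimization prescribe a rate of decrease for the errors [2, 3], as does the recent paper [4]. Nonsummable errors are treated in [5] after Tikhonov regularization. The closest work is that of Beretta, Cesari, Colomboni and Paudice [6]. They showed that the last iterate of the Euclidean subgradient method is worse than the best iterate by an amount linear in the dimension. From [6] we take the idea of looking at the last visits to successive level sets. Their argument with obtuse angles cannot work for smooth $\varphi$, as Theorem 2 below shows. The use of the Kullback–Leibler distance for multiplicative updates is standard [7, 8].

$\boxed{\mathbf{2.}}$ We impose the following condition on $\varphi$.

$\mathbf B_1$. $\varphi_g(g,p)=a(g)+pb(g)$. The function $a$ is continuous, nondecreasing, and zero for $g\le0$. The function $b\in C^2$ is positive and strictly increasing, with $b(0)=1$ and $b'(0)=\kappa>0$. Moreover, $b(g)\ge e^{\kappa g}$ for $g\le\bar g$, where either $\bar g=\infty$, or $0<\bar g<\infty$ and $a(\bar g)>0$.

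The exponential method has $a=0$, $b=e^g$ and $\bar g=\infty$. The functions of [1] contain a penalty $\psi(g_+)$, where $g_+=\max[0,g]$ and $\psi$ is smooth and convex, with $\psi'(0)=0$ and $\psi'(z)>0$ for $z>0$. Thus $a(g)=\psi'(g_+)$. For $\varphi^4=\psi(g_+)+pe^g$ we again have $b=e^g$ and $\bar g=\infty$. For $\varphi^5$, normalized so that $b(0)=1$,

$$b(g)=(1-g)^{-\kappa}\quad(g\le0),\qquad b(g)=1+\kappa g+\tfrac12\kappa(\kappa+1)g^2\quad(g\ge0),$$

and any sufficiently small $\bar g>0$ will do. Introducing a penalty parameter, i.e., passing to $\varphi(\tau g,p)/\tau$, preserves $\mathbf B_1$.

Under $\mathbf B_1$ there is a constant $C\ge0$ such that

$$b(g)-1-\kappa gb(g)\le Cg\,(b(g)-1)\quad\text{for all }g. \tag{4}$$

Indeed, the left side is $O(g^2)$ near zero, is negative for $g\ge1/\kappa$, and is at most $\kappa|g|$ for $g\le-1$. For $b=e^g$ one can take $C=0$. We set

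$$K_m=(4m+2)4^m,\qquad \omega(\delta)=\delta+\frac1\kappa\inf_{\eta>0}\Big[ma(\eta)+\Big(C+\frac1\eta\Big)\delta\Big].$$

Then $\omega(+0)=0$. For the exponential method $\omega(\delta)=\delta$. For $\psi(z)=z^r$, $r\ge2$, we have $\omega(\delta)=O(\delta^{1-1/r})$ as $\delta\to0$.

**Theorem 1.** *Let $\mathbf B_1$ hold and let $p_0>0$.*

(a) *Let $\delta_s\le\delta$ for all $s$. If $\bar g<\infty$, assume also that $h(p_0)+K_m\omega(\delta)+\delta<\bar g\,a(\bar g)$. Then*

$$h(p_s)\le h(p_0)+K_m\,\omega(\delta)\quad\text{for all }s.$$

(b) *If $\delta_s\to0$, then $h(p_s)\to0$.*

For the stopping rule of [1] this gives the following global statement.

**Corollary.** *Let $f$ and $g^i$ be convex and differentiable on $E_n$, and let $x_*$ minimize $f$ subject to $g(x)\le0$. Let $\mathbf B_1$ hold, let $p_0>0$, let the sequence $x_s$ be bounded, and let $H_x(x_s,p_s)\to0$. Then $L(x_s,p_{s+1})\to f(x_*)$. If $a(g)>0$ for $g>0$, then every limit point of $x_s$ is feasible. If $f$ is strictly convex, then $x_s\to x_*$.*

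$\boxed{\mathbf{3.}}$ For numbers $u\ge0$, $v>0$ let $D(u,v)=u\ln(u/v)-u+v\ge0$. For vectors, $D$ denotes the sum over the coordinates. The dimension enters the proof only through the next lemma.

**Lemma.** *Let $p_0,\dots,p_T$ be positive vectors in $E_m$, let $\kappa,\varepsilon>0$, and let the numbers $h_0,\dots,h_T$ satisfy $h_{s+1}\le h_s+\varepsilon$. Suppose that*

$$D(p_i,p_l)-D(p_i,p_k)\le\kappa\sum_{s=k+1}^{l}(h_i-h_s+\varepsilon) \tag{5}$$

*whenever $i\le k<l$ and $h_k\le h_l$. Then $h_T\le h_0+K_m\varepsilon$.*

*Proof.* Assume the contrary. For $j=0,\dots,4^m$ put $\lambda_j=h_0+j(4m+2)\varepsilon$, and let $k_j$ be the last index with $h_{k_j}\le\lambda_j$. Then $k_j<T$ and $h_{k_j}>\lambda_j-\varepsilon$. Hence both $k_j$ and $h_{k_j}$ increase strictly with $j$.

Write $z_j=p_{k_j}$ and $t_j=\kappa\varepsilon(T-k_j)$. Since $h_s>\lambda_j$ for $s>k_j$, inequality (5) gives

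$$D(z_j,p_T)\le t_j,\qquad D(z_j,z_l)\le t_j\quad(j<l), \tag{6}$$

$$D(z_i,z_j)-D(z_i,p_T)\ge(4m+1)t_j\quad(i<j). \tag{7}$$

For $i<j$, draw an arc $i\to j$ *in the coordinate $c$* if this coordinate contributes more than $4t_j$ to the left side of (7). Every pair $i<j$ is an arc in some coordinate.

We shall color the indices with four colors, separately for each coordinate, so that every arc in that coordinate joins different colors. Distinct indices then have distinct $m$-tuples of colors. This is impossible, because there are $4^m+1$ indices.

Fix $c$. Since $D$ is homogeneous, we may divide the $c$th coordinates and the numbers $t_j$ by $p_T^c$. Write $u_j=z_j^c/p_T^c=e^{-\sigma_j}$. By (6), $D(u_j,1)\le t_j$ and $D(u_j,u_l)\le t_j$ for $j<l$. An arc $i\to j$ means that

$$u_j-1+u_i\sigma_j>4t_j. \tag{8}$$

Suppose that $u_i$ and $u_j$ are both $\ge1$ or both $<1$. Then the left side of (8) is at most $D(1,u_j)$. Now

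$$D(1,e^{-\sigma})=\int_0^\sigma(1-e^{-v})\,dv,\qquad D(e^{-\sigma},1)=\int_0^\sigma ve^{-v}\,dv,$$

and the ratio $(e^v-1)/v$ of the integrands is less than $4$ for $v\le2$. So (8) forces $\sigma_j>2$. In particular, no arc joins two indices with $u\ge1$, and we give all such indices one color.

For an arc between two indices with $u<1$ we have $t_j\ge D(u_j,1)>1-3e^{-2}>1/2$. Hence (8) yields

$$\sigma_j>t_j,\qquad \sigma_j>2e^{\sigma_i}. \tag{9}$$

Suppose there is a chain $i\to j\to k\to l$ of such arcs. By (9), $\sigma_k>2\sigma_j$ and $\sigma_l>e^{\sigma_k}>e^{2\sigma_j}$. On the other hand,

$$\sigma_j>t_j\ge D(u_j,u_l)\ge e^{-\sigma_j}(\sigma_l-\sigma_j-1),$$

so that $\sigma_l<\sigma_je^{\sigma_j}+\sigma_j+1\le e^{2\sigma_j}$. This contradiction shows that such chains have at most two arcs. We color an index with $u<1$ by the number of arcs in the longest such chain ending at it. This uses three more colors and proves the lemma. ∎

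*Proof of Theorem 1.* All the vectors $p_s$ are positive. Write $h_s=h(p_s)$. Since $f_*-h(z)\le L(x_s,z)$ for $z\ge0$, we have

$$g_s^\top(p_{s+1}-z)\le h(z)-h_{s+1}+\delta_s. \tag{10}$$

Every term of the sum $w_s=g_s^\top(p_{s+1}-p_s)$ is nonnegative. Taking $z=p_s$ in (10), we get

$$0\le w_s\le h_s-h_{s+1}+\delta_s. \tag{11}$$

Consider one coordinate. Put $p^+=a(g)+pb(g)$ and $w=g(p^+-p)=ga(g)+pg(b(g)-1)$. Then

$$D(z,p^+)-D(z,p)-\kappa g(p^+-z)=\big[p^+-p-\kappa gp^+\big]+z\big[\kappa g-\ln(p^+/p)\big].$$

By (4) and the inequality $a(g)\le a(\eta)+ga(g)/\eta$, the first bracket is at most $a(\eta)+(C+1/\eta)w$. The second bracket is nonpositive if $g\le\bar g$. If $g>\bar g$, then $w>\bar ga(\bar g)$, and the second bracket is at most $\kappa g\le\kappa w/a(\bar g)$.

Summing over the coordinates and using (10), we obtain

$$D(z,p_{s+1})-D(z,p_s)\le\kappa\big(h(z)-h_{s+1}+\delta_s\big)+ma(\eta)+(C+1/\eta)w_s+R_s. \tag{12}$$

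Here $R_s=0$ if $\bar g=\infty$ or $w_s\le\bar ga(\bar g)$. In all cases $R_s\le C_zw_s$, where $C_z$ depends only on $z$ and $\varphi$.

(a) Take $\varepsilon>\omega(\delta)$, and choose $\eta$ so that $\kappa\delta+ma(\eta)+(C+1/\eta)\delta\le\kappa\varepsilon$. Suppose that $T$ is the first index with $h_T>h_0+K_m\varepsilon$.

For $s<T$ we have $w_s\le h_0+K_m\varepsilon+\delta$. Hence $R_s=0$, provided that $\varepsilon$ is close enough to $\omega(\delta)$. By (11), $h_{s+1}\le h_s+\varepsilon$, and $\sum_{s=k}^{l-1}w_s\le(l-k)\delta$ whenever $h_k\le h_l$. Summing (12) with $z=p_i$ therefore gives (5), and the lemma contradicts the choice of $T$. It remains to let $\varepsilon\to\omega(\delta)$.

(b) By (11), $\sum_{s<T}w_s=o(T)$. Sum (12) over $s<T$ with $z$ and $\eta$ fixed, and divide by $T$. This gives $\liminf h_s\le h(z)+ma(\eta)/\kappa$. Since $z\ge0$ and $\eta>0$ are arbitrary, $\liminf h_s=0$. We can now apply (a) from an index at which the gap and all subsequent errors are as small as we please. ∎

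*Proof of the corollary.* Take for $Q$ a closed ball containing $x_*$ and all $x_s$. By (3), $\delta_s\to0$. Hence $h_s\to0$, and $L(x_s,p_{s+1})=f_*-h_{s+1}+\delta_s\to f_*$. By (11), $g_s^ia(g^i_s)\le w_s\to0$, which proves the assertion on feasibility.

Finally, put $y_s=(x_s+x_*)/2$. Convexity of $g$ and the inequality $L(x_*,p)\le f_*$ give

$$\tfrac12\big(f(x_s)+f(x_*)\big)-f(y_s)\le\tfrac12\big(L(x_s,p_{s+1})+f_*\big)-(f_*-h_{s+1})\to0 .$$

For strictly convex $f$ this implies $x_s\to x_*$. ∎

$\boxed{\mathbf{4.}}$ The lower bound needs no special form of $\varphi$, only the following condition.

$\mathbf B_2$. The derivative $\varphi_{gg}$ is continuous for $p>0$, and $\varphi_g(0,p)=p$. The function $\mu(p)=\varphi_{gg}(0,p)$ satisfies $0<\mu(p)\le C_0p$ for $0<p\le1$, with some constant $C_0$.

Positivity of $\mu$ is what the local theory of [1] requires at an active constraint. The upper bound on $\mu$ is automatic if $\varphi\in C^3$ for $p\ge0$ and $\mathbf A_2$ holds, because then $\varphi_g(g,0)=0$ for $g\le0$, and so $\mu(0)=0$. Condition $\mathbf B_2$ holds for the exponential method, and for $\varphi^4$ and $\varphi^5$ with $\psi(z)=z^r$, $r>2$.

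**Theorem 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $\mathbf B_2$ hold, let $m\ge m_0$, and let $\delta>0$ be sufficiently small (depending on $\varphi$ and $m$). Then there are a linear program* (1), *with $Q$ a simplex, and a run $p_0,\dots,p_T>0$ of the process* (2) *such that*

$$h(p_0)=0,\qquad \delta_s\le\delta\quad(s<T),\qquad h(p_T)\ge c\,\frac{2^m}{m^2}\,\delta .$$

Together with Theorem 1, this shows that the worst amplification of errors in the exponential method is $2^{\Theta(m)}$.

The proof rests on the following effect. A multiplier that has been driven very close to zero can be raised for a long time while remaining negligible. During this time the process approaches every earlier point at which that multiplier was large. The pattern of small and large multipliers can thus serve as a counter with exponentially many states.

*Proof. Step 1: the counter.* We first construct sets $V_0,\dots,V_{N+1}\subset\{1,\dots,m\}$, with $N\ge c_12^m/m^2$, such that

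$$V_j\not\subset V_k\cup V_{k+1}\qquad(j\le k-2). \tag{13}$$

Put $q=\lceil\log_2(m+1)\rceil$ and $d=m-2q$. By Evdokimov's theorem [9], the graph of the $d$-dimensional cube contains an induced path with at least $c_02^d$ vertices, where $c_0>0$ is absolute. Regard its vertices as sets $U_0,\dots,U_{N+1}\subset\{1,\dots,d\}$.

Assign to the numbers $0,\dots,d$ distinct binary words of length $q$, so that consecutive words differ in one position (a Gray code). Split the remaining $2q$ coordinates into $q$ pairs, and represent a word by choosing one element from each pair. Let $V_j$ be the union of $U_j$ and the set representing the number $|U_j|$.

Suppose that $V_j\subset V_k\cup V_{k+1}$. Then $|U_j|$ equals $|U_k|$ or $|U_{k+1}|$, and $U_j$ is contained in the larger of the sets $U_k,U_{k+1}$. So $U_j$ is equal or adjacent to that vertex. Since the path is induced, $j\ge k-1$. This proves (13).

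*Step 2: a curve of multipliers.* By $\mathbf B_2$, the function $\Theta(p)=-\int_p^1dv/\mu(v)$ maps $(0,1]$ increasingly onto $(-\infty,0]$. For $k=0,\dots,N$ put

$$S_k=V_k\cup V_{k+1},\qquad \rho_k=(10mN)^{-k},\qquad \sigma_k=-\Theta(\rho_N)\,\rho_N^{\,k-N}.$$

Define $\theta_k\in E_m$ by $\theta_k^i=\Theta(\rho_k)$ for $i\in S_k$ and $\theta^i_k=-\sigma_k$ for $i\notin S_k$. For $1\le k\le N$, let $\Gamma_k\subset(0,1]^m$ be the image of the segment $[\theta_{k-1},\theta_k]$ under the coordinatewise map $\Theta^{-1}$. Put

$$v_k=\theta_k-\theta_{k-1},\qquad t_k=4m\rho_k\sigma_{k-1}.$$

Let $p\in\Gamma_k$ and $z\in\Gamma_j$. If $i\in S_{k-1}$, then $|v_k^i|\le\sigma_k\le\rho_k\sigma_{k-1}$. If $i\notin S_{k-1}$, then $\sigma_{k-1}/2\le v_k^i\le\sigma_{k-1}$ and $p^i\le\rho_k$. Consequently

$$v_k^\top(z-p)\ge\frac{\sigma_{k-1}}2\sum_{i\notin S_{k-1}}z^i-\frac{t_k}4 .$$

Since $V_j\subset S_{j-1}\cap S_j$, we have $z^i\ge\rho_j$ for $i\in V_j$. If $j\le k-3$, then by (13) one of these indices lies outside $S_{k-1}$, and $\rho_j\ge10mN\rho_k$. Thus

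$$\frac{v_k^\top(z-p)}{t_k}\ge-\frac14\quad\text{for all }j,\qquad \frac{v_k^\top(z-p)}{t_k}\ge N\quad\text{for }j\le k-3. \tag{14}$$

*Step 3: the run.* Divide each segment $[\theta_{k-1},\theta_k]$ into $n_k=\lceil t_k/\delta\rceil$ equal parts. Let $p_0,\dots,p_T$ be the images of the division points, taken in order. For a step $s$ along $\Gamma_k$,

$$p^i_{s+1}-p^i_s=\big(\mu(p_s^i)+o(1)\big)\,v_k^i/n_k\qquad(\delta\to0).$$

The curve is a compact subset of the open orthant and does not depend on $\delta$. By $\mathbf B_2$, the equations (2) therefore have a solution $g_s$ with $g_s/\delta=v_k/t_k+o(1)$, uniformly in $s$. For this step define

$$\ell_s(z)=\delta y_k+g_s^\top(p_{s+1}-z),\qquad y_k=(k-5)/4 .$$

Let $z\in\Gamma_j$. By (14), $\ell_s(z)/\delta\le y_j+3/4+o(1)$, both for $j\ge k-2$ and for $j\le k-3$. Also $y_j+1\ge0$. Hence, for small $\delta$,

$$\max\{0,\ell_0(z),\dots,\ell_{T-1}(z)\}\le\delta(y_j+1)\qquad(z\in\Gamma_j). \tag{15}$$

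Let $Q$ be a simplex with vertices $x_0,\dots,x_{T-1},x_*$. Define affine functions $f$ and $g$ by

$$f(x_s)=-\ell_s(0),\quad g(x_s)=g_s,\qquad f(x_*)=0,\quad g(x_*)=0.$$

Then $L(x_s,z)=-\ell_s(z)$ and $L(x_*,z)=0$, so the left side of (15) equals $-\min_QL(\cdot,z)$.

Since $y_1+1=0$, this minimum vanishes at $z=p_0$. As $x_*$ is feasible, it follows that $f_*=0$, that the left side of (15) is $h(z)$, and that $h(p_0)=0$. For a step along $\Gamma_j$, (15) gives $\delta_s=h(p_{s+1})-\delta y_j\le\delta$. Finally, $h(p_T)\ge\delta y_N=\delta(N-5)/4$. ∎

$\boxed{\mathbf{5.}}$ The term $\psi(g_+)$ removes the false fixed point $p=0$ of the exponential method. It also changes the order of the loss with respect to $\delta$.

**Theorem 3.** *Let $\mathbf B_1$ hold with $a(g)=rg_+^{\,r-1}$, $r\ge2$. There is $c>0$, depending only on $\varphi$, with the following property. For every sufficiently small $\delta>0$ there are a linear program* (1) *with $n=1$, $m=2$, satisfying Slater's condition, and a run of* (2) *with $p_0>0$ such that*

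$$h(p_0)\le\delta,\qquad\delta_s\le\delta,\qquad \liminf_{s\to\infty}h(p_s)\ge c\,\delta^{1-1/r}.$$

Adding constraints $g^i\equiv0$ extends this to any $m\ge2$. So the exponent in Theorem 1(a) is exact for these functions. The example is a zigzag of the kind used in [10] against sign descent.

*Proof.* For small $\gamma>0$ take $Q=[0,1]$, $f=0$ and $g(x)=\gamma(1-3x,\ 3x-2)$. Then $g(1/2)<0$, and

$$h(p)=\gamma\max\{2p^2-p^1,\ 2p^1-p^2\}\ge\gamma\max\{p^1,p^2\}.$$

Put $\alpha=a(\gamma)$ and $p_0=(\alpha,\alpha)$, so that $h(p_0)=\gamma\alpha$. Let $x_s=0$ for even $s$ and $x_s=1$ for odd $s$. Then $\delta_s\le3\gamma|p^1_{s+1}-p^2_{s+1}|$.

With $\beta=b(\gamma)b(-2\gamma)=1-\kappa\gamma+O(\gamma^2)$, the process (2) gives

$$p^1_{2k}=\beta^k\alpha+b(-2\gamma)\,\alpha\,\frac{1-\beta^k}{1-\beta},\qquad p^2_{2k}=\beta^k\alpha+\alpha\,\frac{1-\beta^k}{1-\beta}.$$

Uniformly in $k$, these coordinates are $O(\alpha/\gamma)$ and their difference is $O(\alpha)$. One further step changes each of them by $O(\alpha)$. Hence $\delta_s=O(\gamma\alpha)=O(\gamma^r)$, whereas

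$$\liminf h(p_s)\ge\frac{\gamma\alpha}{1-\beta}-O(\gamma\alpha)\ge\frac{\alpha}{2\kappa}=\frac{r\gamma^{r-1}}{2\kappa}.$$

It remains to take for $\gamma$ a small constant multiple of $\delta^{1/r}$. ∎

$\boxed{\mathbf{6.}}$ For comparison, consider the quadratic method $p_{s+1}=(p_s+g_s)_+$ of [2], with $\delta_s\le\delta$. Here the argument of [6] applies and gives $h(p_T)\le h(p_0)+2m\delta$. Indeed, by (10),

$$\|z-p_{s+1}\|^2\le\|z-p_s\|^2+2\big(h(z)-h_{s+1}+\delta\big)\qquad(z\ge0).$$

Suppose that $h_T>h_0+2m\delta$. For $j=0,\dots,m$ let $z_j$ be the last iterate before $p_T$ with $h\le h_0+2j\delta$. If $i<j$, then every step from $z_j$ to $p_T$ strictly decreases the distance to $(z_i+z_j)/2$. Hence $(z_i-p_T)^\top(z_j-p_T)<0$. Any $m+1$ pairwise obtuse vectors in $E_m$ have a vanishing convex combination. So $p_T$ lies in the convex hull of the $z_j$, which contradicts the convexity of $h$.

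The lemma also gives an entropic counterpart of the upper bound in [6]. Let $F$ be convex on the unit simplex of $E_m$ and $1$-Lipschitz in the $\ell_1$ norm. Starting from the center, let $p^i_{s+1}$ be proportional to $p^i_s\exp(-\eta u^i_s)$, where $u_s\in\partial F(p_s)$ and $\|u_s\|_\infty\le1$. For $z$ in the simplex, Pinsker's inequality gives

$$D(z,p_{s+1})-D(z,p_s)=\eta u_s^\top(z-p_{s+1})-D(p_{s+1},p_s)\le\eta\big(F(z)-F(p_{s+1})+2\eta\big).$$

Summing this inequality bounds the error of the best iterate by $\ln m/(\eta T)+2\eta$. Applying the lemma from that iterate, with $\kappa=\eta$ and $\varepsilon=2\eta$, we find that

$$F(p_T)-\min F\le\frac{\ln m}{\eta T}+2(K_m+1)\eta .$$

In fixed dimension, the last iterate of entropic mirror descent with $\eta=T^{-1/2}$ therefore has error $O(T^{-1/2})$, with no factor $\ln T$.

Theorems 2 and 3 are worst-case statements: the programs depend on $\delta$, and the runs in Theorem 2 are extremely long. We have not determined the base of the exponential growth, which for the exponential method lies between $2$ and $4$. Nor do we know whether, for $\varphi^4$ with $\psi=z^4$, an exponential factor is needed in front of $\delta^{3/4}$ as well as in front of $\delta$.
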